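# Newton–Schulz Iterations Change the Worst-Case Generalization Exponent of Muon–Adam in Wide Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Muon–Adam training of wide two-layer ReLU networks is known to reach test loss $\widetilde O(1/n)$ on targets of bounded kernel complexity, provided that the Muon step is polynomially smaller than the Adam step. We study what happens when this restriction is removed. Our setting is full-batch training at polynomial width, with polynomially small steps, a kernel eigenvalue bounded below, and a fixed number $K$ of Taylor Newton–Schulz iterations. We prove that the network still generalizes at a polynomial rate. However, for every $K\ge1$, the rate $1/n$ fails by a power of $n$. Moreover, the best possible exponent tends to zero with $K$: for large fixed $K$, every iterate can have test loss at least $n^{-O(\log K/K)}$. Both lower bounds use noiseless quadratic targets of kernel complexity at most one, on high-dimensional distributions that depend on $n$.

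## 1 Introduction

Muon updates a weight matrix by approximately orthogonalizing its momentum with Newton–Schulz iterations (Jordan et al., 2024). It is usually combined with Adam on the remaining parameters. Its optimization theory now covers finitely many Newton–Schulz iterations, both for stationarity (Kim & Oh, 2026) and for the training loss of wide networks (Roy & Chakraborty, 2026).

Anonymous (2027) analyze the joint method on two-layer ReLU networks. They prove linear convergence and a test loss of $\widetilde O((1+\mathfrak C_a)/n)$, where $\mathfrak C_a$ is a kernel complexity. However, the two theorems use different step sizes. The generalization theorem reduces the Muon step by a further factor $n^{3/2}$. The hidden layer then moves by only $O(n^{-1/2})$, and Adam does the learning.

In this paper, we ask whether the bound survives when Muon is active. There is a good reason to expect so. With $K$ iterations, the Muon direction is the normalized gradient times a preconditioner whose condition number is at most a constant $B$. A fixed preconditioner of this kind changes kernel bounds by a constant factor. We show that Muon's preconditioner, which changes during training, alters the exponent.

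**Contributions.** We work with full-batch training in the kernel regime, with polynomially large width and polynomially small steps.

- **Generalization with Muon active.** When the tangent Gram matrix is bounded below, every iterate has test loss at most a constant times its training loss plus $\widetilde O\big(((1+\mathfrak C_W)/n)^{1/(1+B)}\big)$. Here $\mathfrak C_W$ is the tangent kernel complexity.
- **One iteration destroys the fast rate.** For every $K\ge1$, there are distributions of kernel complexity at most one on which all iterates have test loss at least $n^{-1+c}$, where $c>0$ depends on $K$.
- **The exponent vanishes with depth.** For all sufficiently large fixed $K$, this lower bound improves to $n^{-O(\log K/K)}$. The slow fitting behind it occurs neither with exact orthogonalization nor with $K=0$.

The hard distributions depend on $n$ and have dimension at most $2n^3$.

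## 2 Related Work

**Implicit bias of Muon.** Margin maximization by Muon is studied by Fan et al. (2025) and Gronich & Vardi (2026). Wu et al. (2026) study when its spectral bias is lost. Dragutinović et al. (2026) describe a loss of simplicity bias in linear networks. Braun et al. (2026) separate the classification risks of exact spectral descent and gradient descent in a matrix model. Our results concern the sample-size exponent of a nonlinear network at fixed Newton–Schulz depth.

**Generalization in the kernel regime.** Our algorithm and setting follow Anonymous (2027). We use the linearization technique of Du et al. (2019), the complexity measure of Arora et al. (2019), and the risk bound of Srebro et al. (2010).

**Non-Euclidean descent.** Steepest descent on least squares need not find the minimum-norm solution (Gunasekar et al., 2018), and matching pursuit has a suboptimal approximation exponent (Klusowski & Siegel, 2023). Those results concern exact steepest descent in a norm. Our upper bound adapts an argument of DeVore & Temlyakov (1996). Our first lower bound uses the unbounded triangular part of the Hilbert matrix (Kwapień & Pełczyński, 1970). Oswald (1994) used the same phenomenon to slow down successive over-relaxation.

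## 3 Preliminaries

**Notations.** We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. An odd scalar function acts on a matrix through its singular values. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed hyperparameters $K,\kappa,\theta,\beta,\beta_1,\beta_2,\varepsilon_0$.

### 3.1 Problem Setup

The network is $f_\Theta(x)=m^{-1/2}a^\top(Wx)_+$, with $\Theta=(W,a)\in\mathbb R^{m\times d}\times\mathbb R^m$. We observe $n$ i.i.d. samples from a distribution $\mathcal D$ with $\|x\|_2=1$ and $|y|\le1$. The empirical and population means of $\frac12(f_\Theta(x)-y)^2$ are $\mathcal L(\Theta)$ and $\mathcal L_{\mathcal D}(\Theta)$.

Initialization is paired. Each of $m/2$ independent $\mathcal N(0,I_d)$ vectors is used by two neurons, with output weights $+1$ and $-1$. Hence $f_{\Theta_0}=0$.

### 3.2 Joint Muon–Adam Training

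For an order $\kappa\ge1$, let $P_\kappa(t)=\sum_{j=0}^\kappa\binom{2j}{j}4^{-j}(1-t)^j$. Let $h$ be the $K$-fold composition of $t\mapsto tP_\kappa(t^2)$ on $[-1,1]$. The Newton–Schulz direction and its gain are
$$Q_K(M)=h(M/\|M\|_F),\qquad B=h'(0)=P_\kappa(0)^K .$$
For the proofs, we extend $h$ as an odd function with $h(t)=\min\{t,2\}$ for $t>1$.

Let $M_t$ be the exponential average of $\nabla_W\mathcal L$ with parameter $\beta$. Let $\widehat m_t$ and $\widehat v_t$ be the bias-corrected exponential averages of $\nabla_a\mathcal L$ and of its coordinatewise square, with parameters $\beta_1$ and $\beta_2$. All three parameters lie in $[0,1)$, and all averages start at zero. The updates are
$$W_{t+1}=W_t-\eta_tQ_K(M_t),\qquad a_{t+1}=a_t-\gamma\,\widehat m_t/(\sqrt{\widehat v_t}+\varepsilon_0),\qquad \varepsilon_0>0 .$$

**Assumption 3.1.** The steps are $\eta_t=\eta\sqrt{2\mathcal L(\Theta_t)}$ and $\gamma=\theta\varepsilon_0\eta$, for a fixed $\theta\ge0$. Given $\lambda,\delta\in(0,1/2]$, we have $\min\{m,1/\eta\}\ge C_0(n/(\lambda\delta))^{C_1}$ for sufficiently large constants $C_0,C_1$.

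The largest steps in the convergence theorem of Anonymous (2027) have ratio $\theta$ of order $B$, which is covered. Their generalization theorem has $\theta\gtrsim n^{3/2}$.

### 3.3 Gram Matrices and Easy Distributions

For $u\sim\mathcal N(0,I_d)$, let
$$(\mathbf K_a)_{ij}=\mathbb E\,(u^\top x_i)_+(u^\top x_j)_+,\qquad (\mathbf K_W)_{ij}=x_i^\top x_j\,\mathbb P(u^\top x_i>0,\ u^\top x_j>0).$$
Their smallest eigenvalues are $\lambda_a,\lambda_W$. The complexities are $\mathfrak C_a=y^\top\mathbf K_a^{-1}y$ and $\mathfrak C_W=y^\top\mathbf K_W^{-1}y$.

Both kernels are power series in $x_i^\top x_j$ with nonnegative coefficients. The linear coefficient is $1/4$, and the quadratic coefficient is at least $1/(4\pi)$.

**Definition 3.1.** A distribution is *$n$-easy* if $d\le2n^3$, $y=x^\top Ax$ with $\|A\|_F^2\le1/(4\pi)$, and $\min\{\lambda_a,\lambda_W\}\ge1/5$ with probability at least $1-1/n$.

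On this event, the quadratic coefficients give $\mathfrak C_a,\mathfrak C_W\le1$. With the suppressed Muon step, Anonymous (2027, Theorem 4.2) therefore obtain test loss $\widetilde O(1/n)$ on every $n$-easy distribution.

## 4 Main Results

### 4.1 Generalization with Muon Active

**Theorem 4.1.** *Under Assumption 3.1, the following holds with probability at least $1-\delta$. If $\lambda_W\ge\lambda$, then for every $T\ge0$ we have $\mathcal L(\Theta_T)\le\mathcal L(\Theta_0)e^{-\eta\sqrt{\lambda/n}\,T}$ and*
$$\mathcal L_{\mathcal D}(\Theta_T)\lesssim\mathcal L(\Theta_T)+\frac1\lambda\Big(\frac{1+\mathfrak C_W}{n}\Big)^{\frac1{1+B}}\log^3\frac n{\lambda\delta}.$$
*If $K=0$ and $\theta=0$, the exponent $1/(1+B)$ can be replaced by $1$.*

The proof is in Appendix A. The bound does not depend on the input dimension.

### 4.2 Lower Bounds

In the next two theorems, Assumption 3.1 holds with $\lambda=1/5$ and $\delta=1/20$. The distributions do not depend on $m$ or $\eta$.

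**Theorem 4.2.** *For every $K\ge1$ and $\kappa\ge1$, there is $c>0$ with the following property. For all sufficiently large $n$, some $n$-easy distribution satisfies, with probability at least $0.9$,*
$$\inf_{T\ge0}\mathcal L_{\mathcal D}(\Theta_T)\ge n^{-1+c}.$$

**Theorem 4.3.** *There are absolute constants $B_0,C$ with the following property. Fix $K,\kappa$ with $B\ge B_0$. For all sufficiently large $n$, some $n$-easy distribution satisfies, with probability at least $0.9$,*
$$\inf_{T\ge0}\mathcal L_{\mathcal D}(\Theta_T)\ge n^{-C\log\log B/\log B}.$$

The proofs are in Appendices B–D. Both bounds cover all iterates, so early stopping does not help. With a frozen output layer, the rate $\widetilde O(1/n)$ thus holds on all $n$-easy distributions if and only if $K=0$.

**Why one iteration suffices.** We construct a problem whose curvature directions are fitted one after another. The nonlinearity of $h$ moves a small part of each fitted error into later directions. These contributions add up like a harmonic series, so even a weak nonlinearity produces exponential growth. The network eventually memorizes the errors it has created.

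**Why the exponent vanishes.** Frobenius normalization lets one large singular value slow down a block of many small ones. We arrange for a block to move away from the solution quickly and to be slowed before it can return. Each cycle multiplies the length of the training path by a power of $B$, up to logarithmic factors. It reduces the loss by at most a power of $\log B$.

**The role of truncation.** The next proposition isolates this second effect. Consider $r=\mathcal AW-y$ with $\mathcal A$ linear, and the flow $W'=-Q(\mathcal A^*r)$ from $W=0$. Let $R$ be the smallest Frobenius norm of a solution of $\mathcal AW=y$.

**Proposition 4.1.** *If $Q$ is $Q_0$ or the exact polar factor, every trajectory satisfies $\|r(s)\|\le\|r(0)\|(1+s/R)^{-1}$. If $Q=Q_K$ with $B\ge B_0$, there are instances with $s/R$ arbitrarily large and $\|r(s)\|\ge\|r(0)\|(s/R)^{-C\log\log B/\log B}$.*

This proposition concerns fitting only. We do not claim that exact orthogonalization generalizes on our distributions.

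## 5 Conclusion

In the kernel regime, Muon–Adam generalizes at a polynomial rate when Muon is active. Its worst-case exponent on $n$-easy distributions is at least $1/(1+B)$, is below one for every $K\ge1$, and tends to zero as $K$ grows.

The exact exponent remains open. Our constant $c$ is very small and $B_0$ is very large, so the bounds do not estimate the effect at practical sample sizes. We have not treated tuned Newton–Schulz coefficients, weight decay, minibatches, or feature learning.

# Appendix

## A Proof of the Upper Bound

### A.1 The Kernel Flow

In $L^2(\mathcal N(0,I_d))$, let $\phi(x)(u)=\mathbf 1\{u^\top x>0\}$ and $\chi(x)(u)=(u^\top x)_+$. We treat these functions as column vectors. We have $\langle\phi(x),\phi(x')\rangle=\Gamma(x^\top x')$, where $\Gamma(t)=\frac14+\frac{\arcsin t}{2\pi}$.

Functions on the sample carry the inner product $\frac1n\sum_lp_lp_l'$. Set
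$$G(p)=\frac1n\sum_lp_l\,\phi(x_l)x_l^\top,\qquad g(p)=\frac1n\sum_lp_l\,\chi(x_l).$$
We measure time by $s_t=\sum_{j<t}\eta_j$, whose limit is $s_\infty$. Let $f_s$ interpolate the functions $f_{\Theta_t}$ linearly at these times. Write $r(s)$ for its training residual, and put $F=\|G(r)\|_F$ and $Q=h(G(r)/F)$.

**Lemma A.1.** *Suppose that $\lambda_W\ge\lambda$, $0<\zeta\le\frac12\sqrt{\lambda/n}$, and $\min\{m,1/\eta\}\ge C(\zeta\delta)^{-C}$. With probability at least $1-\delta/2$, for almost all $s<s_\infty$,*
$$\partial_sf_s(x)=-\phi(x)^\top Qx-\theta\,\chi(x)^\top g(r)/\|r\|+\mathrm{err}_s(x).\tag{A.1}$$
*The error is at most $\zeta$ at each training input and in $L^2(\mathcal D)$.*

We first record the consequences. Since $F\ge\sqrt{\lambda/n}\,\|r\|\ge2\zeta\|r\|$ and $\langle G(r),Q\rangle\ge F$,
$$-\|r\|'\ge\frac F{\|r\|}+\theta\frac{\|g(r)\|^2}{\|r\|^2}-\zeta\ge\frac F{2\|r\|}+\theta\frac{\|g(r)\|^2}{\|r\|^2}.\tag{A.2}$$
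Define $\Delta=-\int_0^sQ$ and $b=-\theta\int_0^sg(r)/\|r\|$. Then $f_s(x)=\phi(x)^\top\Delta x+\chi(x)^\top b$ up to an error $\zeta s$. Integrating (A.2) and using Cauchy–Schwarz gives
$$s_\infty-s\le2\sqrt{n/\lambda}\,\|r(s)\|,\qquad \int F\le\|r(0)\|^2,\qquad\|\Delta\|_F\le Bs,\qquad\|b\|^2\le\theta s\|r(0)\|.\tag{A.3}$$

*Proof.* Write $o(1)$ for quantities bounded by a fixed power of $1/(\zeta\delta)$ times a negative power of $\min\{m,1/\eta\}$. We argue while $s\le2/\zeta$. By (A.2), this horizon is never reached.

Let $\phi_m(x)=m^{-1/2}(a_{0,j}\mathbf 1\{w_{0,j}^\top x>0\})_j$ and $\chi_m(x)=m^{-1/2}(W_0x)_+$. Define $G_m,g_m$ from these features. By Markov's inequality and Gaussian tails, the following hold with the stated probability.

- Inner products of the features at $x$ with those at the training inputs differ from their limits by $o(1)$.
- The fraction of $j$ with $|w_{0,j}^\top x|\le m^{-1/3}$ is $o(1)$.
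- $\max_{j,l}|w_{0,j}^\top x_l|\le m^{1/4}$.

The first two statements hold at training inputs and in $L^2(\mathcal D)$.

Within distance $O(1/\zeta)$ of initialization, at most $O(m^{2/3}/\zeta^2)$ other neurons can change their activation at $x$. For two parameters in this ball, it follows that
$$f_{\Theta'}(x)-f_\Theta(x)=\phi_m(x)^\top(W'-W)x+\chi_m(x)^\top(a'-a)+o(1)\|\Theta'-\Theta\|.$$
Likewise, the loss gradients are $G_m(r_t)$ and $g_m(r_t)$ up to $o(1)\|r_t\|$.

Suppose inductively that $\|r_{j+1}-r_j\|\le C\eta\|r_j\|$ for $j<t$. Then $\|r_j\|\le(1-C\eta)^{j-t}\|r_t\|$. Summing the geometric momentum weights shows that the bias-corrected momenta are also $G_m(r_t)$ and $g_m(r_t)$, up to $o(1)\|r_t\|$. Hence the next step has size $O(\eta_t)$, with a constant independent of the inductive one. This closes the induction and keeps the iterates in the ball.

Every coordinate of $\widehat v_t$ is $o(1)$, so the Adam step is $-\eta_t(\theta g_m(r_t)/\|r_t\|+o(1))$. Next, $Q_K(G)$ is $G/\|G\|_F$ times a fixed polynomial in $G^\top G/\|G\|_F^2$. Since $F\ge2\zeta\|r\|$, replacing the momentum and the inner products by their limits changes $\phi^\top Qx$ by $o(1)$. Finally, $r(s)=r_t+O(\eta)\|r_t\|$ within a step. ∎

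### A.2 Proof of Theorem 4.1

Take $\zeta$ to be a small constant times $(\lambda/n)^2$. Integrating (A.2) over one step gives $\|r_{t+1}\|\le(1-\frac\eta2\sqrt{\lambda/n})\|r_t\|$, which proves convergence.

Let $R^2=1+\mathfrak C_W\lesssim n/\lambda$. There is $\Delta_*$ with $\phi(x_l)^\top\Delta_*x_l=y_l$ and $\|\Delta_*\|_F\le R$. Pairing the linear representation of $r$ with $r$ gives
$$\|r\|^2=\langle G(r),\Delta-\Delta_*\rangle+\langle g(r),b\rangle+O(\zeta s)\|r\|.\tag{A.4}$$
We divide by $\|r\|$ and integrate. The Adam term integrates to $-\|b\|^2/(2\theta)\le0$, or vanishes if $\theta=0$. By (A.2), the Muon term has integrand at most $(R+Bs)(\zeta-\|r\|')$. With $I(s)=\int_0^s\|r\|$, integration by parts yields
$$(R+Bs)I'\le2R+(B-1)I .$$
Grönwall's inequality gives $\|r(s)\|\le2(1+Bs/R)^{-1/B}$.

Apply (A.3) at $s=R^{1/(1+B)}(n/\lambda)^{B/(2+2B)}$. We obtain
$$s_\infty^2/n\lesssim\lambda^{-1}(R^2/n)^{1/(1+B)}.$$
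The pair $(\Delta,b)$ always has norm $O(1+s_\infty)$. Lemma E.3, with a union bound over dyadic radii, proves the risk bound.

If $K=\theta=0$, then $Q=G(r)/F$, and (A.4) gives $(\|\Delta-\Delta_*\|_F^2)'\lesssim\zeta s\sqrt{n/\lambda}$. Thus $\|\Delta\|_F\lesssim R$, which gives the exponent one. ∎

## B Realizing Diagonal Problems in the Network

Both lower bounds come from least-squares problems with a diagonal matrix parameter and a design matrix $\Omega$. The next proposition transfers such a problem to the network. The vector $z$ represents the training residual, and $\int\nu z$ is the part of it that has been removed by memorization.

**Proposition B.1.** *Let $\epsilon$ be sufficiently small, $q\le\log(1/\epsilon)$, and $n\ge\epsilon^{-4}$. Let $\Omega$ have $q$ rows, each of $\ell_1$ norm at most $\epsilon^2$, and at most $n$ columns. Let $\vartheta\ne0$ satisfy $\|\Omega\vartheta\|_2\le2$.*

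*There are vectors $\psi_{ci}$ with*
$$\langle\psi_{ci},\psi_{c'i}\rangle=(1+O(\epsilon^4))\,\Omega_{ci}\Omega_{c'i}.\tag{B.1}$$
*These inner products depend continuously on rows $c,c'$ alone, and they agree for identical columns. Put $S_i(z)=\|\sum_cz_c\psi_{ci}\|$ and $N_0=(\sum_iS_i^2)^{1/2}$.*

*There is an $n$-easy distribution for which, with probability at least $0.9$, there exist $\bar s\lesssim\sqrt n$, functions $z,N,\nu$ on $[0,\bar s]$, and a set $E$ of times, with the following properties.*

1. *$z(0)=\Omega\vartheta$, and $z_c'=-\sum_ih(S_i/N)\,\partial_cS_i-\nu_cz_c$.*
2. *Always $N\gtrsim\sqrt{\epsilon/n}$ and $0\le\nu_c\lesssim q/(nN)$. Moreover, $\int N\lesssim q$ and $\int_E(N+N_0)\le\epsilon^{4/3}$.*
3. *Outside $E$, we have $N_0/2\le N\le3N_0+C\sqrt{q/n}\,\|z\|_2$ and $\nu_c\gtrsim q/(nN)$.*
4. *For every iterate $T$,*
$$C\|\vartheta\|_2\sqrt{\mathcal L_{\mathcal D}(\Theta_T)}+\epsilon^{1/3}\ge\frac1q\min_{s\le\bar s}\max_c\Big|z_c(s)+\int_0^s\nu_cz_c\Big|.$$

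*Proof.* **The distribution.** Draw a class $(c,\tau)$ uniformly, where $c$ is a row and $\tau=\pm1$. Form a vector $v$ with coordinates $(i,\pm)$. Coordinate $(i,\tau\operatorname{sign}\Omega_{ci})$ has square $\sqrt{2\pi}|\Omega_{ci}|$ and an independent random sign. The other coordinates are zero, so $\|v\|\lesssim\epsilon$. Draw an index $\iota$ uniformly from $[n^3]$, and let
$$x=(v,\sqrt{1-\|v\|^2}\,e_\iota),\qquad y=-\frac{\sum_i\vartheta_i(v_{i,+}^2-v_{i,-}^2)}{2\sqrt{2\pi}\|\vartheta\|_2}=-\frac{\tau(\Omega\vartheta)_c}{2\|\vartheta\|_2}.$$
The sampled indices are distinct with probability at least $1-1/n$. In that case the input Gram matrix is at least $(1-O(\epsilon^2))I$. Hence the distribution is $n$-easy.

Apply Lemma A.1 with $\zeta=1/n$. Multiply labels, predictions and time by $2\|\vartheta\|_2$. This preserves (A.1)–(A.3).

**The features.** Write $\phi(x)=\bar\phi(v)+\pi(x)$, where $\bar\phi$ is the conditional expectation given the $v$-coordinates of $u$. The vectors $\pi(x)$ are orthogonal to all functions of those coordinates. They are also mutually orthogonal for distinct indices. Moreover, $\langle\bar\phi(v),\bar\phi(v')\rangle=\Gamma(v^\top v')$, and $\bar\phi-\frac12$ has mean zero and norm $O(\epsilon)$.

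Let $\psi_{ci}$ be $\operatorname{sign}\Omega_{ci}$ times the mean of $v_{i,+}\bar\phi(v)$ on the class $(c,\operatorname{sign}\Omega_{ci})$. Averaging over the sign of $v_{i,+}$ and using $\Gamma'(t)=(1+O(t^2))/(2\pi)$ proves (B.1). The other stated properties of $\psi_{ci}$ follow from its definition.

For a class function $p=\tau z_c$, define
$$\bar G(p)=\mathbb E[p\,\bar\phi(v)v^\top],\qquad G_1(p)=\frac1n\sum_lp_l\sqrt{1-\|v_l\|^2}\,\big(\tfrac12+\pi(x_l)\big)e_{\iota_l}^\top,\qquad G_0=\bar G+G_1.$$
The column of $\bar G$ at a coordinate is odd in that coordinate of $u$ and even in all others. Hence these columns are orthogonal, and the singular values of $\bar G(p)$ are $S_i(z)/(2q)$, each twice. Also, $\bar G$ and $G_1$ have orthogonal ranges and orthogonal row spaces.

The difference $G-G_0$ has three parts. One is the sampling error of $\bar G$. The other two are averages of $n$ orthogonal terms of size $O(\epsilon)$. Second moments therefore give
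$$\|G(p)-G_0(p)\|_F\lesssim q\epsilon\|z\|_\infty/\sqrt n\tag{B.2}$$
for all $z$, with probability at least $0.99$. On a further event of probability at least $0.99$, the class frequencies and the means of $\mathbf 1_{(c,\tau)}\chi$ have total sampling error $O(q/\sqrt n)$.

**The comparison flow.** Let $\bar s$ be the first time at which $\|r\|\le\sqrt\epsilon$. Before this time, $F\gtrsim\sqrt{\epsilon/n}$. Using the actual normalizer $F(s)$, solve
$$p_l'=-\phi(x_l)^\top\widetilde Qx_l,\qquad \widetilde Q=h(G_0(p)/F),\qquad p(0)=r(0).$$
The block $\bar G$ contributes $-\tau\sum_ih(S_i/N)\partial_cS_i$, where $N=2qF$. This contribution is constant on each class by sign symmetry.

For the other block, write $h(G_1/F)=\mu(G_1G_1^\top)G_1$ with $\mu(t^2)=h(t/F)/t$. Its contribution is $-\nu_lp_l$, where
$$\nu_l=\frac{1-\|v_l\|^2}n\big(\tfrac12+\pi(x_l)\big)^\top\mu(G_1G_1^\top)\big(\tfrac12+\pi(x_l)\big).$$
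The operator $G_1G_1^\top$ depends on $p$ only through $p^2$. By permutation symmetry, $\nu_l$ therefore depends only on $c$. By Lemma E.1, $0\le\nu_l\lesssim1/(nF)$, and $\nu_l\gtrsim1/(nF)$ when $\|G_0(p)\|_F\le2F$.

The equation is thus a Lipschitz system on class functions, which proves property 1. The norm $\|z\|_2$ is nonincreasing.

**Stability.** Set $\mathcal M=\langle G(r)-G_0(p),Q-\widetilde Q\rangle$ and $E=\{\|G(r)-G_0(p)\|_F>F/2\}$. Property 3 follows from the definition of $E$. Lemma E.2 gives
$$\mathcal M\ge F\|Q-\widetilde Q\|_F^2/B,\qquad \mathcal M\gtrsim F+\|G_0(p)\|_F\ \text{ on }E.\tag{B.3}$$
Subtract the two equations, use (B.2), and complete the square in the Adam term. We get
$$\tfrac12(\|r-p\|^2)'\le-\mathcal M+\frac{Cq\epsilon}{\sqrt n}\|Q-\widetilde Q\|_F+\frac{\theta\|g(p)\|^2}{4\sqrt\epsilon}+\frac Cn .$$
The second term is at most $\mathcal M/4+Cq^2\epsilon^2/(nF)$.

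For the third term, note that $G(p)$ is the gradient of the function $g(p)$. The Gaussian Poincaré inequality gives
$$\|g(p)\|^2\le\|G(p)\|_F^2+\Big(\frac1n\sum_lp_l\Big)^2\lesssim\|\bar G(p)\|_F^2+\frac{q^2}n\lesssim\epsilon^2(F+\mathcal M)+\frac{q^2}n.$$
Here we used $\|\bar G(p)\|_F\lesssim\epsilon^2$ and (B.3). Integrating, and then applying Cauchy–Schwarz, we obtain
$$\sup\|r-p\|^2+\int\mathcal M\lesssim q^2\epsilon^{3/2},\qquad \int\|Q-\widetilde Q\|_F\lesssim q\sqrt{\epsilon n}.\tag{B.4}$$
Together with (B.3) and (A.3), this proves property 2.

**The test loss.** Fix $c$, and let $w$ equal $\tau$ on the classes $(c,\tau)$ and zero elsewhere. Let $\mathbb E'$ denote expectation conditional on an unseen index. For such inputs, $\phi(x)^\top\Delta x=\bar\phi(v)^\top\Delta v$.

Since $\|b\|\lesssim n^{1/4}$, the output layer contributes $O(qn^{-1/4})$ to the gap between the test and training correlations with $w$. By (B.2) and (B.4),
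$$\mathbb E'[w(f_s-y)]=\langle w,r\rangle-\langle G_1(w),\Delta\rangle+O(q\epsilon)=\widehat p_c\Big(z_c+\int_0^s\nu_cz_c\Big)+O(q\sqrt\epsilon)$$
for $s\le\bar s$. Here $\widehat p_c\ge1/(2q)$ is the sample frequency of row $c$.

The first equality also holds after $\bar s$. By (A.3), the remaining time is $O(\sqrt{\epsilon n})$, while $\|G_1(w)\|_F\le n^{-1/2}$. The correlation therefore changes by only $O(\sqrt\epsilon)$ afterwards. Cauchy–Schwarz proves property 4. ∎

## C Proof of Theorem 4.2

Indices range over $0,\dots,J$. For an integer $D\ge2$, let $H_{ij}=1/(j-i)$ when $|j-i|\ge D$, and $H_{ij}=0$ otherwise. The sums $\sum_{l\ge D}\sin(lt)/l$ are bounded by $3.5$, so $\|H\|_2\le7$. The rows and columns of $H$ have norm $O(D^{-1/2})$. Set
$$U=(I+H)/32,\qquad P=\operatorname{diag}(\rho^{2j}),$$
so that $\|U\|_2\le1/4$.

**Lemma C.1.** *For every $c_1\in(0,1)$, there are $D$ and $\rho,c_2>0$ such that the following holds for all $J\ge1$. Suppose that $e_j(0)=\mathbf 1\{j<2D\}$ and*
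$$e'=-\xi+U^\top w-\operatorname{diag}(\nu)e+\varphi,\qquad \xi=Pe,\qquad w_i=M_i\,(U\xi)_i .$$
*Assume that $0\le M_i\le1$, that $M_i$ is within a factor $1/c_1$ of $(U\xi)_i^2/\|\xi\|^2$, that $c_1\rho^{2J}\le\nu_j\le\rho^{2J}$, and that $\int\|\varphi\|\le\rho^{10J}$. Then, at all times,*
$$\max_j\rho^j\Big|e_j(t)+\int_0^t\nu_je_j\Big|\ge c_2\rho^J2^{c_2J}.$$

*Proof.* We choose $D$ large and then $\rho$ small. Constants depend only on $c_1$, except in $O_D(\cdot)$. Extend the solution to all times with any admissible coefficients.

Let $t_0=0$, $t_k=\rho^{1-2k}$ for $1\le k\le J$, and $t_{J+1}=\infty$. Phase $k$ is the interval $[t_k,t_{k+1}]$. Put $A_k=e_k(t_k)$. Let $\mathcal E_<$ and $\mathcal E_\le$ be the sums of $P_{jj}e_j^2$ over $j<k$ and over $j\le k$. We prove inductively that, at time $t_k$,
$$A_k\ge1/D,\qquad |e_j|\le DA_k\ \ (j>k),\qquad \mathcal E_<\le\rho^{2k+1}A_k^2.\tag{C.1}$$

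**One phase.** Rescale so that $A_k=P_{kk}=1$ and the phase starts at zero. For $k<J$, its length is between $1/(2\rho)$ and $1/\rho$. For $k=J$, there are no later coordinates, and the terms due to them are absent. The forcing adds a total of $O_D(\rho^4)$ to the estimates below, so we omit it.

We have $\|U\|_2\le1/4$, and the off-diagonal parts of row and column $k$ of $U$ have norm $O(D^{-1/2})$. Therefore
$$\mathcal E_\le'\le-\|\xi_{\le k}\|^2+\|\xi_{>k}\|^2,\qquad \mathcal E_<'\le-\|\xi_{<k}\|^2+C\xi_k^2/D+C\|\xi_{>k}\|^2 .$$
Also, $\|\xi_{\le k}\|^2\ge\mathcal E_\le$ and $\|\xi_{<k}\|^2\ge2\mathcal E_<$.

While $|e_j|\le2D$ for $j>k$, we have $\|\xi_{>k}\|=O_D(\rho^2)$. Then $\mathcal E_\le\le2\mathrm e^{-t}+O_D(\rho^4)$, and
$$\int_l^{l+1}\|\xi\|^2\lesssim\mathrm e^{-l}+O_D(\rho^4),\qquad \int_l^{l+1}X^2\lesssim\frac{\mathrm e^{-l}}D+O_D(\rho^4),\qquad X:=\|(U\xi)_{\ne k}\|.\tag{C.2}$$
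In particular, $\int\|\xi\|\lesssim1$, so the bound $|e_j|\le2D$ persists.

The active coordinate satisfies $e_k'=-a(t)e_k+O(D^{-1/2})\|\xi\|$ with $a\in[1/2,2]$. Hence
$$e_k\ge\mathrm e^{-2t}-CD^{-1/2},\qquad \int(e_k)_-\lesssim D^{-1/2}.\tag{C.3}$$
On at least half of $[0,1]$ we have $\|\xi\|\lesssim1$, and hence $M_k\gtrsim1$. It follows that $\int w_k\asymp1$.

The other nonlinear terms are small. Indeed, $\|w_{\ne k}\|\lesssim\min\{X,X^2/\|\xi\|\}$. Before time $\frac1{10}\log D$, (C.3) gives $\|\xi\|\gtrsim D^{-1/5}$. Splitting the integral at that time and using (C.2) gives $\int\|w_{\ne k}\|\lesssim D^{-11/20}$. For $j>k$, we also have $|w_j|\lesssim|\xi_j|+D^{-3/2}\|\xi\|$.

In the original units, each $e_j$ with $j>k$ therefore changes during the phase by
$$b_kH_{kj}A_k+O(D^{-21/20})A_k,\qquad b_k\asymp1.\tag{C.4}$$
The same error bound applies to any initial part of the phase.

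**The recursion.** Let $Z_j=\sum_{k\le j}A_k$. By (C.4),
$$A_j=\widetilde A_j+O(D^{-21/20})Z_{j-1},\qquad \widetilde A_j=\mathbf 1\{j<2D\}+\sum_{k\le j-D}\frac{b_kA_k}{j-k}.$$
Assume that $\widetilde A_k/2\le A_k\le2\widetilde A_k$ for $k<j$. For a large constant $L$, summing the harmonic series gives
$$Z_i\ge c(\log L)Z_{i-LD}\ge2Z_{i-LD}\qquad(i<j).\tag{C.5}$$
For $j\ge2D$, the last $LD$ terms in $\widetilde A_j$ then give $\widetilde A_j\gtrsim Z_{j-D}/D$. The upper bounds on $A_k$ give $Z_{j-1}\lesssim D+Z_{j-D}\lesssim Z_{j-D}$. For $j<2D$, we have $\widetilde A_j\ge1$ and $Z_{j-1}\lesssim D$.

In both cases, $\widetilde A_j\gtrsim1+Z_{j-1}/D$. The relative error in $A_j$ is thus $O(D^{-1/20})$, which extends the assumption to $j$. The first two parts of (C.1) follow from this bound and (C.4). The third follows because the normalized energy $\mathcal E_\le$ ends each phase at $O_D(\rho^4)$.

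**Conclusion.** By (C.5), $\rho^jA_j\gtrsim D^{-1}\rho^J2^{J/(LD)}$ for all $j$.

During phase $k<J$, we have $e_{k+1}\ge A_{k+1}/2$, because $H_{k,k+1}=0$. Moreover, $\int_0^t\nu_{k+1}|e_{k+1}|=O_D(\rho)A_{k+1}$.

In phase $J$, the normalized $\nu_J$ is of order one. By (C.3), $e_J\gtrsim A_J$ for one unit of time. Afterwards, $\int\nu_Je_J\gtrsim A_J$ and $e_J\ge-CD^{-1/2}A_J$. This proves the claim in every phase. ∎

*Proof of Theorem 4.2.* Let $q=J+1$, $\epsilon=\rho^{20J}$, $k=\lceil\epsilon^{-2}\rceil$, and $\sigma\in[\epsilon^5,\epsilon^4]$. With $k$ copies of $V=k^{-1/2}(I-U^\top U)^{1/2}$, set
$$\Omega=\sigma P^{1/2}\,[\,U^\top,V,\dots,V\,].$$
The rows in brackets are orthonormal. Hence there is $\vartheta$ with $\Omega\vartheta=P^{1/2}e(0)$ and $\|\vartheta\|_2\lesssim1/\sigma$.

Apply Proposition B.1. Put $z=P^{1/2}e$, and change time by $dt=B\sigma^2ds/N$. The new damping rates are at most $Cq/(n\sigma^2)$, and they are of this order outside $E$. For every large $n$, we can choose $J$ and $\sigma$ so that $Cq/(n\sigma^2)=\rho^{2J}$. Then $J\asymp\log n$, and $N\asymp\sigma\|\xi\|$ outside $E$.

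If $h$ is replaced by its linear part on the copies of $V$, and (B.1) by equality, we obtain the system of Lemma C.1 with
$$M_i=1-\frac{h(u_i)}{Bu_i},\qquad u_i=\sigma(U\xi)_i/N .$$
Since $K\ge1$, Lemma E.1 gives $M_i\asymp u_i^2$ outside $E$. The resulting constant $c_1$ does not depend on $D,\rho,J$. On $E$, replace $M$ and $\nu$ by any admissible values.

We absorb these replacements into $\varphi$. The new time interval has length $O(q\rho^{-2J}\epsilon^{-1/2})$. For each $i$, the nonzero vectors $\psi_{ci}/\Omega_{ci}$ lie within $O(\epsilon^2)$ of one unit vector. Outside $E$, the relative nonlinearity on the copies of $V$ is $O(1/k)$. These two errors contribute $O(q^2\rho^{-3J}\epsilon^{3/2})$ in total. By property 2, the changes on $E$ contribute $O(q\rho^{-3J}\epsilon^{5/6})$. Both are $o(\rho^{10J})$, and so is the change in $\int\nu z$.

Lemma C.1 and property 4 now give
$$\inf_T\mathcal L_{\mathcal D}(\Theta_T)\gtrsim\frac{\sigma^2\rho^{2J}4^{c_2J}}{q^2}\gtrsim\frac{4^{c_2J}}{qn}.$$
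Since $J\asymp\log n$, this is at least $n^{-1+c}$. ∎

## D Proofs of Theorem 4.3 and Proposition 4.1

### D.1 A Chain That Is Fitted Slowly

In this subsection, constants are absolute and $B$ is sufficiently large. Put
$$\ell=\log B,\qquad \omega=B^{-1/6},\qquad k=\lceil\omega^{-4}\rceil,\qquad \sigma_i=\sigma_0(\omega\ell^{-8})^i .$$
Nodes $j=0,\dots,3J$ have the following parameters. We allow $c_j$ and $d_j$ to differ from the table by a factor of at most two.

| Node $j$ | Speed $c_j$ | Multiplicity $k_j$ | Brake $d_j$ |
|---|---|---|---|
| $3i$ | $\sigma_i$ | $k$ | $0$ |
| $3i+1$ | $\sigma_i$ | $\lceil\ell^4B/\omega^2\rceil$ | $0$ |
| $3i+2$ | $\omega\sigma_i$ | $k$ | $\omega\sigma_i/\ell$ |

Let $z_{-1}=0$ and $0\le\alpha_j\le B^{-2}$. Define
$$f_j=z_{j-1}-z_j,\qquad \tilde f_j^2=f_j^2+\alpha_j(z_{j-1}^2+z_j^2),\qquad \mu_j=\frac{c_j}{\tilde f_j}h\Big(\frac{c_j\tilde f_j}{k_jN}\Big),\qquad V_j=\mu_jf_j .$$
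With $\mu_{3J+1}=0$, bounded $\nu_j\ge0$, and $z(0)=(1,0,\dots,0)$, consider
$$z_j'=V_j-V_{j+1}-D_j,\qquad D_j=(\mu_j\alpha_j+\mu_{j+1}\alpha_{j+1}+\nu_j)z_j+d_jh(d_jz_j/N).\tag{D.1}$$
Set $N_0^2=\sum_jc_j^2\tilde f_j^2/k_j+\sum_jd_j^2z_j^2$ and $Y_j=\sum_{i\ge j}z_i$. Finally, let
$$y_*=\ell^{-13J},\qquad T_*=y_*/(32\sigma_J),\qquad \delta_*=y_*^2/B^3 .$$

**Lemma D.1.** *Suppose that (D.1) holds on $[0,t_*]$, with $N$ bounded away from zero and $\sum_j\int\nu_jz_j\le\delta_*$. Suppose that $N_0/2\le N\le4N_0$ outside a set $E$ with $\int_EN_0\le\delta_*$. Then $Y_0(t)\ge y_*$ for $t\le\min\{t_*,T_*\}$.*

*Proof.* Continue the solution after $t_*$ with $N=N_0$ and $\nu=0$.

**Step 1: general estimates.** Viewed as a linear system in $z$, (D.1) has nonnegative off-diagonal coefficients. Hence $z\ge0$. Moreover,
$$Y_j'=V_j-\sum_{i\ge j}D_i,\qquad |V_j|\le2c_j,\qquad V_0\le0 .$$
Thus $Y_0$ is nonincreasing, $Y_j(t)\le2c_jt$ for $j\ge1$, and
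$$\int_t^\infty\sum_jD_j\le Y_0(t).\tag{D.2}$$
The $\nu$-terms change any $z_j$ or $Y_j$ by at most $\delta_*$ in total. This is smaller than every error retained below, so we omit them. The rest of $D_j$ is $O(c_j/B+d_j)$.

Let $\Pi=-(\|z\|_2^2/2)'$. Then $\Pi\ge\sum_j\mu_j\tilde f_j^2+\sum_jd_jz_jh(d_jz_j/N)$. Outside $E$, Lemma E.1 gives $\Pi\gtrsim N$ and $\Pi\gtrsim\min\{c_j|f_j|,Bc_j^2f_j^2/(k_jN)\}$. Combining these,
$$\Pi\gtrsim N,\qquad \Pi\gtrsim c_j\min\{1,\sqrt{B/k_j}\}\,|f_j|.\tag{D.3}$$
Since $\|z\|_2'\le-\Pi/Y_0$, every $v>0$ satisfies
$$\big|\{t\ge t_0:\Pi\ge vY_0\}\big|\le Y_0(t_0)/v.\tag{D.4}$$

Let $t_j$ be the first time at which $Y_j\ge Y_0/8$. We prove by induction that
$$Y_0(t_{3i})\ge\ell^{-13i},\qquad t_{3i}\le\ell^2Y_0(t_{3i})/\sigma_i.\tag{D.5}$$
This holds for $i=0$. Fix $i<J$, and write $a=3i$, $\sigma=\sigma_i$, and $y=Y_0(t_a)$. We work from $t_a$ until $t_{a+3}$, stopping earlier if $Y_0=y/B$. The bounds below exclude this earlier stop.

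We have $Y_0-Y_b=-\sum_{j<b}(b-j)f_j$. With $b=a+3$ and $|f_j|\le\sqrt{k_j}N_0/c_j$, this gives $N_0\ge\sigma Y_0/B$ on our interval. Hence $E$ occupies at most $y/(B\sigma)$ of it. We include this negligible set in all exceptional sets.

The same identity and (D.3) give, outside $E$,
$$Y_0-Y_a\lesssim\frac\Pi{\ell^6\sigma},\qquad Y_0-Y_{a+1}\lesssim\frac\Pi\sigma,\qquad Y_0-Y_{a+3}\lesssim\frac{\ell^2\Pi}{\omega\sigma},\tag{D.6}$$
$$Y_0-Y_{a+3}-2z_{a+2}=Y_0-Y_{a+1}+f_{a+2}\lesssim\frac\Pi{\omega\sigma}.\tag{D.7}$$

**Step 2: the large block moves.** By (D.4) and (D.6), $t_{a+1}-t_a\lesssim y/\sigma$. On this interval, $Y_a\ge Y_0/2$ outside a set of measure $O(y/(\ell^6\sigma))$. Whenever $Y_a\ge Y_0/2$,
$$f_{a+1}\ge Y_a-2Y_{a+1}\ge Y_0/4 .$$
The total decrease of $Y_{a+1}$ on the interval is therefore $O(\ell^{-6}y)$.

During an initial window of length $cy/\sigma$, we have $Y_0\ge Y_a\ge y/16$. If $t_{a+1}$ lies in this window, then $Y_0(t_{a+1})\ge y/16$.

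Otherwise, we claim that $N\lesssim\ell\omega^2\sigma y$ on all but an $O(1/\ell)$ fraction of the window. At each time, one of the following three parts contributes at least a third of $N_0^2$.

- *The nodes.* Their singular values are at most $2N/\sqrt k$, and $\sqrt k\le B$. Lemma E.1 gives $\Pi\gtrsim\sqrt kN$. By (D.4), such times with $N\ge\ell\omega^2\sigma y$ have measure $O(y/(\ell\sigma))$.
- *The brakes with $j<a$.* Then $\sum_jD_j\gtrsim d_{a-1}\asymp\ell^7\sigma$. By (D.2), these times have measure $O(y/(\ell^7\sigma))$.
- *The remaining brakes.* Then $N\lesssim(\omega\sigma/\ell)Y_{a+2}\lesssim\omega^2\sigma^2t/\ell\lesssim\ell\omega^2\sigma y$, by (D.5).

This proves the claim. On at least half of the window, Lemma E.1 now gives
$$V_{a+1}\gtrsim\sigma\min\{1,B\sigma y/(k_{a+1}N)\}\gtrsim\ell^{-5}\sigma .$$
The resulting increase exceeds the total decrease by a factor of order $\ell$. In both cases,
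$$y_1:=Y_0(t_{a+1})\gtrsim\ell^{-5}y .$$

**Step 3: the brake prevents its return.** By (D.4) and (D.6), all times in our interval satisfy
$$t\lesssim\ell^2y_1/(\omega\sigma),\qquad\text{and hence}\qquad Y_{a+3}\lesssim\ell^{-6}y_1.\tag{D.8}$$
Let $L=c_0\ell y_1/(\omega\sigma)$, with $c_0$ a small constant. Let $I$ start at $t_{a+1}$. It ends after time $L$, at $t_{a+3}$, or when $Y_{a+1}=y_1/16$, whichever comes first. We show that the third case cannot occur.

By (D.3) and (D.4), $N\le\sigma y_1/\sqrt\omega$ outside a set $E'$ of measure $O(\sqrt\omega\,y_1/\sigma)$. On $I\setminus E'$, Lemma E.1 gives
$$f_j\gtrsim y_1\ \Longrightarrow\ V_j\gtrsim c_j\qquad(j=a+2,\ a+3).\tag{D.9}$$
If $z_{a+2}\le y_1/100$, then $f_{a+2}=Y_{a+1}-Y_{a+3}-2z_{a+2}\ge y_1/32$. Outside $E'$, this implies $z_{a+2}'\gtrsim\omega\sigma$. At all times, $z_{a+2}'\ge-C\omega\sigma$. Integrating the derivative of $\min\{z_{a+2},\xi\}$ gives
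$$\big|\{t\in I:z_{a+2}<\xi\}\big|\lesssim\xi/(\omega\sigma),\qquad \omega^{3/2}y_1\le\xi\le y_1/100.\tag{D.10}$$

Outside $E$, we have $N\ge d_{a+2}z_{a+2}/2$. Since $h(t)\le Bt$,
$$|V_{a+1}|\lesssim\min\{\sigma,\ \ell^{-3}\omega\sigma y_1/z_{a+2}\}.$$
Sum over the $O(\ell)$ dyadic ranges in (D.10), and use $|I|\le L$ when $z_{a+2}\ge y_1/100$. This gives $\int_I|V_{a+1}|\lesssim\ell^{-2}y_1$.

The terms $D_j$ lower $Y_{a+1}$ by only $O(c_0y_1)$ on $I$. Since $Y_{a+1}$ starts at $y_1/8$ or above, it does not reach $y_1/16$.

**Step 4: the next cycle starts.** If $I$ ends at $t_{a+3}$, then $Y_0(t_{a+3})\ge y_1/16$. Otherwise, $|I|=L$.

By (D.4) and (D.7), we have $z_{a+2}\ge3Y_0/8$ between $t_{a+1}$ and $t_{a+3}$, outside a set of measure $O(y_1/(\omega\sigma))$. At such times, $f_{a+3}\ge Y_0/4$. The total decrease of $Y_{a+3}$ on this interval is therefore $O(\ell^{-8}y_1)$. By (D.9), its increase on $I$ is at least $c\sigma_{i+1}L\asymp\ell^{-7}y_1$.

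In both cases, $Y_0(t_{a+3})\gtrsim\ell^{-7}y_1\gtrsim\ell^{-12}y$. By (D.8), $t_{a+3}\lesssim\ell Y_0(t_{a+3})/\sigma_{i+1}$. This proves (D.5) for $i+1$.

Finally, $y_*/8\le Y_{3J}(t_{3J})\le4\sigma_Jt_{3J}$, so $t_{3J}\ge T_*$. Monotonicity of $Y_0$ completes the proof. ∎

### D.2 Completion of the Proofs

*Proof of Theorem 4.3.* Set $q=3J+1$, $\epsilon=\delta_*^{20}$, and $\sigma_0=\epsilon^2/5$. Choose the largest $J$ with $T_*\le\delta_*^2\sqrt n$. Then $J\to\infty$ with $n$, $T_*\asymp\delta_*^2\sqrt n$, and $n\ge\epsilon^{-4}B^{J/3}$.

Give node $j$ a block of $k_j$ identical columns. Their entries are $-c_j/k_j$ in row $j-1$, when it exists, and $c_j/k_j$ in row $j$. Give each brake one column, with entry $d_j$ in row $j$.

For $j=1,2,\dots$ in turn, adjust the entries of row $j$ in block $j$ so that $\|\psi_{ji}\|=\|\psi_{j-1,i}\|$. By (B.1) and the intermediate value theorem, a factor $1+O(\epsilon^4)$ suffices. After equally small changes to $c_j$ and $d_j$, the values $S_i$ are exactly $c_j\tilde f_j/k_j$ and $d_j|z_j|$, with $\alpha_j=O(\epsilon^4)$. The equation in Proposition B.1 is then (D.1). A vector $\vartheta$ supported on block $0$ gives the initial condition, with $\|\vartheta\|_2\lesssim1/\sigma_0$.

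Let $\Lambda(s)=\sum_j\int_0^s\nu_jz_j$, which is nondecreasing. We claim that $Y_0+\Lambda\ge\delta_*^5$ on $[0,\bar s]$. Let $s_1$ be the earliest of $\bar s$, $T_*$, and the first time at which $\Lambda=\delta_*$.

Outside $E$, the inequality $N>4N_0$ forces $N_0\lesssim\sqrt{q/n}$. These times add only $O(\sqrt q\,\delta_*^2)$ to $\int N_0$ before $T_*$. Lemma D.1 therefore applies and gives $Y_0\ge y_*$ on $[0,s_1]$. This proves the claim unless $s_1=T_*$.

In that case, property 2 gives $|E|\lesssim\epsilon^{5/6}\sqrt n=o(T_*)$. By property 3 and Cauchy–Schwarz,
$$\Lambda(T_*)\gtrsim\frac{qy_*}n\int_{[0,T_*]\setminus E}\frac{ds}N\gtrsim\frac{qy_*T_*^2}{n\int N}\gtrsim y_*\delta_*^4 .$$
This exceeds $\delta_*^5$ for large $J$, which proves the claim.

Property 4 now gives $\inf_T\mathcal L_{\mathcal D}(\Theta_T)\gtrsim\sigma_0^2\delta_*^{10}/q^4$. For large $J$, the loss is thus at least $\ell^{-CJ}$ with $C$ absolute. Since $J\le3\log n/\ell$, the theorem follows. ∎

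*Proof of Proposition 4.1.* Let $W_*$ be a solution of norm $R$. For the polar flow, $\|W-W_*\|_2\le R+s$. Hence
$$\|r\|^2=\langle\mathcal A^*r,W-W_*\rangle\le(R+s)\|\mathcal A^*r\|_*=-(R+s)(\|r\|^2/2)' .$$
Integration gives the first claim. The same argument with Frobenius norms covers $Q_0$.

For the second claim, let $\mathcal A$ apply the unadjusted design above to the diagonal of $W$. The residual solves (D.1) with $\alpha=\nu=0$ and $N=N_0$. We have $R\le\sqrt k/\sigma_0$, so $T_*/R\ge B^{J/7}$ for large $J$. Lemma D.1 gives $\|r(T_*)\|\ge\ell^{-13J}/\sqrt{3J+1}$. ∎

## E Technical Lemmas

**Lemma E.1.** *The function $h$ is nondecreasing and $B$-Lipschitz. It is strictly increasing on $[-2,2]$, and $h'>0$ on $(-1,1)$. We have $h(t)\ge t$ on $[0,2]$, and*
$$\tfrac14\min\{1,Bt\}\le h(t)\le\min\{2,Bt\}\qquad(t\ge0).$$
*If $K\ge1$, then $1-h(t)/(Bt)\asymp t^2$ on $(0,2]$.*

*Proof.* Let $p=P_\kappa(0)$, so that $p\ge3/2$ and $p^2\ge\kappa$. One Newton–Schulz step fixes $0$ and $1$ and has derivative $p(1-t^2)^\kappa$. This gives the monotonicity statements, the upper bounds, and $h(t)\ge t$. It also gives
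$$h(t)\ge Bt\prod_{j<K}(1-\kappa p^{2j}t^2)\ge Bt\,(1-\tfrac95B^2t^2)$$
for $Bt\le1/2$. Monotonicity extends the lower bound to all $t$. For $K\ge1$, the cubic coefficient of $h$ is negative and $h(t)<Bt$ for $t>0$, which proves the last claim. ∎

**Lemma E.2.** *For matrices $X,X'$, let $\mathcal M=\langle X-X',h(X)-h(X')\rangle$. Then $\mathcal M\ge\|h(X)-h(X')\|_F^2/B$. If $\|X\|_F=1$ and $\|X-X'\|_F\ge1/2$, then also $\mathcal M\gtrsim\|X-X'\|_F$.*

*Proof.* Let $x_i$ and $x_j'$ be the eigenvalues of the symmetric dilations of $X$ and $X'$. Let $\pi_{ij}$ be the squared inner products of the corresponding eigenvectors. Then $\pi$ is doubly stochastic, and
$$2\mathcal M=\sum_{i,j}\pi_{ij}(x_i-x_j')(h(x_i)-h(x_j')).$$
The squared norms of the differences have analogous expansions. This proves the first claim.

By monotonicity along the segment from $X$ to $X'$, it suffices to prove the second claim when $\|X-X'\|_F=1/2$. Then $\sum\pi_{ij}(x_i-x_j')^2=1/2$. Pairs with $\max\{|x_i|,|x_j'|\}>1/2$ have total weight at most $26$. Among them, those with $|x_i-x_j'|<1/20$ contribute less than $1/10$ to this sum. On all other pairs, the difference quotient of $h$ is bounded below by Lemma E.1 and compactness. ∎

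**Lemma E.3** (Srebro et al., 2010, Theorem 1, specialized to linear predictors)**.** *Fix a Hilbert space feature map of norm at most one, labels $|y|\le1$, and $A\ge1$. With probability at least $1-\delta$, every linear predictor of norm at most $A$ satisfies*
$$\mathcal L_{\mathcal D}\lesssim\mathcal L+A^2\log^3(en/\delta)/n .$$
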